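\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Least Squares\\ and the Onset of Risk Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning curve records how the expected risk of a learner depends on the size $n$ of its training set. For least squares regression, it is known that a suitable distribution makes this curve go up at any prescribed $n$. We determine when the curve has to stop going up. Suppose that the inputs are $d$-dimensional and that their population leverage is at most $K$. Then the expected risk of minimum-norm least squares is nonincreasing for $n\ge CK\sqrt d$, with $C$ an absolute constant. This holds for every square-integrable output, and needs neither a correct model nor anti-concentration of the inputs. The order $K\sqrt d$ is optimal for all $K\ge d$. For anti-concentrated inputs it improves to $K$. Finally, assuming only second moments, we show that every least squares learning curve is eventually monotonic unless its excess risk is of larger order than $1/n$. Curves of the latter kind can go up infinitely often.
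\end{abstract}

\section{Introduction}

Learning curves tell us what to expect from collecting more data. Few would insist that they decrease from the very first example, but it is common to assume that they do so once the sample size exceeds the capacity of the model \cite[p.~153]{ssbd}. Loog, Viering, and Mey \cite{lvm} showed that this fails for several standard minimizers of the empirical risk. Even in one dimension, and for every $n$, there is a distribution on which least squares does worse with $n+1$ examples than with $n$.

Their result leaves open when more data does help. Indeed, they name a characterization of monotonic behavior as the ultimate goal. They suggest that it may require conditions on the distribution instead of the domain, and they ask whether monotonicity is linked to the rate of learning. Later work has mostly gone around these questions, either by changing the learner or by assuming a correctly specified parametric model.

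We take them up for plain least squares, with arbitrary misspecification and noise. The deciding quantity turns out to be the largest leverage $K$ that an input can have. Our main result is that, over all problems of dimension $d$ and leverage at most $K$, \emph{the last ascent of the learning curve occurs at a sample size of order $K\sqrt d$}. This is later than the sample size of order $K\log d$ at which the empirical covariance matrix becomes accurate. Even for $K=d$, the curve can go up at a sample size of order $d^{3/2}$.

Section~\ref{s:earlier} discusses earlier work and Section~\ref{s:def} defines the onset of monotonicity. Section~\ref{s:th} states the main result, together with a sharper version for anti-concentrated inputs and the link with learning rates. Section~\ref{s:ex} applies these to some concrete problems and Section~\ref{s:conc} concludes. The proofs are in the appendix.

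\section{Earlier Work and Its Relation to Ours}\label{s:earlier}

We first review the known ascents of learning curves and then the known guarantees against them. A broader survey is given in \cite{survey}.

\subsection{Curves that Go Up}

The best-known ascent of least squares is the peak near $n=d$ \cite{vallet,duin}, now usually called double descent \cite{belkin,hastie}. Anisotropic inputs and nonlinear features can produce several peaks \cite{nakkiran,dascoli}. In these works, the peaks lie at sample sizes no larger than about the number of inputs or parameters.

The examples of \cite{open,lvm} are of another kind, as they occur at arbitrary sample sizes in a fixed dimension. Chen et al.~\cite{chen} analyze two of them further and show that the curve for the absolute loss oscillates forever.

\subsection{Curves that Go Down}

One line of research obtains monotonicity by modifying the learner. This has been done with high probability for bounded losses \cite{mhammedi}, in expectation for classification \cite{pestov,bousquet}, and asymptotically for high-dimensional regression \cite{patil}. Optimally tuned ridge regression is monotonic in the well-specified isotropic Gaussian model \cite{nakkiran}.

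Less is known for unmodified empirical risk minimizers. Mean estimation is monotonic \cite{lvm}. Sellke and Yin \cite{sellke} prove monotonicity of maximum likelihood in well-specified Gaussian and Gamma models. For least squares there is also an easy case. If the regression function is linear, the noise variance $\sigma^2$ is constant, and the whitened Gram matrix $M$ is almost surely invertible, then the excess risk is $\sigma^2\,\E\tr M^{-1}$ (see, e.g., \cite{mourtada}). This decreases with every example. The argument is lost as soon as the noise level depends on the input or the model is wrong.

The maximal leverage is familiar from risk bounds for random design regression \cite{cohen,hsu}. These bounds hold with high probability or for truncated estimators. Bounds on the expected risk of least squares itself rely on anti-concentration \cite{mourtada}. Neither type of bound determines the sign of the difference between two consecutive risks.

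Our results concern that sign. Under the assumption of our main theorem, the expected risk cannot be bounded in terms of $d$, $K$, $n$, and the noise level, since it may be dominated by rare, nearly singular samples. We show that it decreases nevertheless.

\section{The Onset of Monotonicity}\label{s:def}

We fix some notation and then define the quantity that we set out to determine.

\subsection{Preliminaries}

Let $S_n=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be drawn i.i.d.\ from a distribution $D$ on $\R^d\times\R$. We always assume that $\E|x|^2$ and $\E y^2$ are finite, where $|\cdot|$ is the Euclidean norm. The risk of $h\in\R^d$ is $R_D(h)=\E(x^Th-y)^2$. With $\Sigma=\E xx^T$ and ${}^+$ the pseudo-inverse, it is minimized by $h^*=\Sigma^+\E[yx]$. Our learner is the empirical risk minimizer of minimum norm,
\[
A(S_n)=\Big(\sum_{i=1}^n x_ix_i^T\Big)^{+}\sum_{i=1}^n y_ix_i .
\]
An intercept or a fixed basis expansion can be included in $x$. The learning curve, with the optimal risk subtracted, is
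\[
\cE_n=\E R_D(A(S_n))-R_D(h^*)\in[0,\infty].
\]

The \emph{leverage} of an input is $\kappa(x)=x^T\Sigma^+x$. It is unaffected by invertible linear changes of the features, and its mean is the rank of $\Sigma$. Finally, we put
\[
\epsilon=y-x^Th^*,\qquad V=\E[\epsilon^2\kappa(x)]\in[0,\infty].
\]
We have $\E[\epsilon x]=0$, but we do not assume that $\E[\epsilon\mid x]=0$.

\subsection{Monotonicity over a Class of Distributions}

The following is a quantitative form of the weak $\cD$-monotonicity suggested in \cite{lvm}.

\begin{definition}[onset]
The onset $N(\cD)$ of a class $\cD$ of distributions is the smallest integer $N\ge1$ such that $\cE_{n+1}\le\cE_n$ for all $n\ge N$ and all $D\in\cD$. If there is no such integer, $N(\cD)=\infty$.
\end{definition}

The class of all distributions has an infinite onset \cite[Theorem~2]{lvm}. We consider three smaller kinds of classes. The first consists of a single distribution. The second is the class $\cD(d,K)$ of all distributions on $\R^d\times\R$ with $\kappa(x)\le K$ almost surely. Here $\Sigma$ may be singular, and since its rank is at most $K$, nothing is lost by taking $K\ge d$. The third is the class $\cD_\mu$ of all distributions with a given input distribution $\mu$. For this last class we use the following notion.

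\begin{definition}[regular inputs]
Let $\Sigma$ be invertible and $B\ge1$. The input distribution is $(B,n_0)$-regular if, for all $n\ge n_0$,
\[
\E\,\lambda_{\min}\Big(\frac1n\sum_{i=1}^n\Sigma^{-1/2}x_ix_i^T\Sigma^{-1/2}\Big)^{-6}\le B^6 .
\]
\end{definition}

Regularity follows from anti-concentration. Suppose that $P(|v^Tx|\le s)\le(C_0s)^\alpha$ for all $s>0$ and all $v$ with $v^T\Sigma v=1$. Then it holds with $B$ and $n_0/d$ bounded in terms of $C_0$ and $\alpha$ alone \cite[Corollary~4]{mourtada}. Gaussian inputs are an example.

\section{Theoretical Results}\label{s:th}

We start with the guarantees and then show that they cannot be improved. Theorems~\ref{t:upper} and~\ref{t:lower} together form the main result: there are absolute constants $c,C>0$ such that
\[
cK\sqrt d\;\le\;N(\cD(d,K))\;\le\;\lceil CK\sqrt d\,\rceil\qquad\text{for all }K\ge d\ge1 .
\]

\subsection{When Least Squares Does Behave}

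Our starting point is that the least squares solution is an average of its leave-one-out versions. This identity is known from the weighted jackknife \cite{wu} and from volume sampling \cite{dw}. We need it without any condition on the rank.

\begin{lemma}\label{l:loo}
Take any sample of size $m>d$ and let $r$ be the rank of its inputs. Let $h$ be the output of $A$ on this sample and $h_{-i}$ its output when $z_i$ is left out. Put $l_i=x_i^T(\sum_jx_jx_j^T)^+x_i$. Then $h$ is the convex combination
\[
h=\sum_{i=1}^m\frac{1-l_i}{m-r}\,h_{-i}.
\]
\end{lemma}

\begin{remark}\label{r:growth}
All weights are at most $1/(m-d)$. By Jensen's inequality, every distribution therefore satisfies
\[
\cE_{n+1}\le\frac{n+1}{n+1-d}\,\cE_n\qquad(n\ge d).
\]
In particular, a curve that is finite at some $n\ge d$ stays finite.
\end{remark}

If the weights were all equal, Jensen's inequality would give monotonicity outright, as it does for mean estimation. Uneven leverage is thus the only source of ascents beyond $n=d$. For a fixed distribution, its effect wears off under a weak condition.

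\begin{theorem}\label{t:single}
Let $D$ be any distribution with finite second moments.
\begin{enumerate}
\item[(a)] If $V<\infty$, then $\cE_{n+1}\le\cE_n$ for all sufficiently large $n$. Moreover, $\cE_{n+1}\le\cE_n-(V-o(1))/n^2$.
\item[(b)] If $V=\infty$, then $n\cE_n\to\infty$.
\end{enumerate}
In particular, a curve with $\cE_n=O(1/n)$ is eventually monotonic.
\end{theorem}

The next theorem replaces ``sufficiently large'' by a threshold that depends on $d$ and $K$ only.

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that, for every $D\in\cD(d,K)$ and every $n\ge CK\sqrt d$,
\[
\cE_{n+1}\le\cE_n-\frac{V}{1600\,(n+1)^2}.
\]
\end{theorem}

The difficulty lies in the nearly singular samples, whose contribution to the risk cannot be bounded. We handle them by giving each leave-one-out risk a weight that has mean one over the example left out. This does not change any expectation. The weights can be chosen so that, on \emph{every} nearly singular sample, the risk of $h$ is at most the reweighted average of the leave-one-out risks. The factor $\sqrt d$ enters through a comparison between the trace and the Frobenius norm of a resolvent.

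\subsection{When It Does Not}

The factor $\sqrt d$ is necessary, even if the linear model is correct and the outputs are bounded.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that $N(\cD(d,K))\ge cK\sqrt d$ for all $K\ge d\ge1$. This remains true if the class is restricted to finitely supported distributions with $|y|\le1$ and $\E[y\mid x]=0$.
\end{theorem}

The construction reads least squares as an electrical network in which the conductances are the numbers of times the inputs have been observed. We connect about $\sqrt d$ Wheatstone-like bridges in series, each using about $\sqrt d$ coordinates. All are balanced on average at one sample size, of order $K\sqrt d$, so that they pass on very little noise. Because conductances in series combine nonlinearly, doubling the sample upsets the balance. The transmitted noise then grows by a factor exponential in $\sqrt d$. One heavy input at the end of the chain turns this noise into the dominant part of the risk whenever that input is missing from the sample.

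For regular inputs this mechanism is not available, and the leverage alone sets the onset.

\begin{theorem}\label{t:regular}
Let $\mu$ be $(B,n_0)$-regular and let $K$ be the essential supremum of $\kappa$ under $\mu$.
\begin{enumerate}
\item[(a)] If $K<\infty$, then $N(\cD_\mu)\le\max\{n_0,\lceil2400B^3K\rceil\}$. If also $K\ge40B(n_0+2)$, then $N(\cD_\mu)>K/(40B)$.
\item[(b)] If $K=\infty$, there is a single $D\in\cD_\mu$, with $\E[y\mid x]=0$, whose curve is finite for $n\ge n_0+2$ and has $\cE_{n+1}>\cE_n$ for infinitely many $n$.
\end{enumerate}
Hence, for regular $\mu$, the onset $N(\cD_\mu)$ is finite if and only if the inputs are bounded.
\end{theorem}

Part (b) also shows that the condition $V<\infty$ cannot be dropped from Theorem~\ref{t:single}(a).

\section{Illustrative Examples}\label{s:ex}

\paragraph{Two points.} As in \cite{lvm}, let $y=1$, and let $x=1$ with probability $q$ and $x=\delta\in(0,1)$ otherwise. For fixed $n$ and $q\to0$, the samples that contain the rare input exactly once give
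\[
\cE_n=q(1-\delta)^2\frac{n}{(1+(n-1)\delta^2)^2}+O(q^2).
\]
The leading term increases up to $n=\delta^{-2}-1$, while $K\to\delta^{-2}$. Theorem~\ref{t:upper} shows that, up to a constant, no one-dimensional problem of the same leverage has a later ascent.

\paragraph{Discrete inputs and basis expansions.} An input that has probability $p>0$ has leverage at most $1/p$. So if every input in the support has probability at least $p$, the curve is monotonic from $C\sqrt d/p$ on, wherever these inputs are located. This covers the three-point problem with intercept that was studied numerically in \cite{lvm}. Uniform inputs on $\{-1,1\}^d$ have $K=d$, so $Cd^{3/2}$ examples suffice. For polynomials of degree less than $d$ with uniform inputs on $[-1,1]$, the Legendre basis gives $K=d^2$, so $Cd^{5/2}$ examples suffice. In all these cases the outputs are arbitrary.

\paragraph{Gaussian inputs.} By Theorem~\ref{t:single}, every bounded output gives an eventually monotonic curve. By Theorem~\ref{t:regular}(b), there is mean-zero, input-dependent noise of finite variance for which the curve goes up infinitely often.

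\section{Discussion and Conclusion}\label{s:conc}

For least squares, the belief that a learning curve decreases beyond some sample size can be made into a theorem. The number of parameters does not determine that sample size. The relevant quantity is the maximal leverage, multiplied by $\sqrt d$ if nothing else is known about the inputs. There is also a link with learning rates of the kind sought in \cite{lvm}: a curve can only keep going up if it fails to converge at the rate $1/n$.

The two mechanisms behind our lower bounds are quite different. Ascents up to $n\approx K$ come from single influential examples. The later ones in Theorem~\ref{t:lower} come from samples of probability at most $e^{-n/K}$, which a simulation would easily miss. We have made no attempt to optimize constants, and those in Theorem~\ref{t:lower} are far from practical. The theorem shows that any guarantee of smaller order needs more information than $d$ and $K$.

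Our results are specific to the squared loss. Theorems~\ref{t:single}(a) and~\ref{t:upper} fail for the absolute loss, where a two-point distribution can oscillate forever \cite{chen}. Is there an analogue for smooth losses, for which Lemma~\ref{l:loo} holds only approximately? And can the onset $N(\cD_\mu)$ be determined up to constants for each individual input distribution that is not regular? We leave both questions open.

\appendix
\section*{Proofs}

\subsection*{Lemma \ref{l:loo}}

The $l_i$ are the diagonal entries of the orthogonal projection onto the column space of the data matrix. Hence $0\le l_i\le1$ and $\sum_il_i=r$. Put $M=\sum_jx_jx_j^T$ and $e_i=y_i-x_i^Th_{-i}$. Subtracting the normal equations for $h_{-i}$ from those for $h$ gives $M(h-h_{-i})=e_ix_i$. Both solutions lie in the range of $M$, so
\begin{equation}\label{e:update}
h-h_{-i}=e_iM^+x_i .
\end{equation}
It follows that $y_i-x_i^Th=(1-l_i)e_i$. Using the normal equations once more,
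\[
\sum_i(1-l_i)(h-h_{-i})=M^+\sum_i(y_i-x_i^Th)x_i=0. \tag*{$\square$}
\]

\subsection*{Notation and Three Auxiliary Lemmas}

The following conventions apply to Theorems~\ref{t:single}, \ref{t:upper}, and~\ref{t:regular}. The inputs and the minimum-norm solutions lie in the range of $\Sigma$ almost surely. We restrict to this range, which can only lower $d$, and so assume that $\Sigma$ is invertible. (The case $\Sigma=0$ is trivial.) From now on we write $x$ for the whitened input $\Sigma^{-1/2}x$. Then $\E xx^T=I$ and $\kappa(x)=|x|^2$, and the $l_i$ do not change. The learner is still the one defined in the original coordinates.

Let $m=n+1>d$. For the sample $S_m$, put
\[
\theta=\Sigma^{1/2}(h-h^*),\quad \theta_{-i}=\Sigma^{1/2}(h_{-i}-h^*),\quad \Delta_i=\theta-\theta_{-i},\quad Q=\sum_i|\Delta_i|^2,
\]
so that $\cE_m=\E|\theta|^2$ and $\cE_n=\E|\theta_{-i}|^2$. Further, put
\[
M=\sum_ix_ix_i^T,\quad M_{-i}=M-x_ix_i^T,\quad \lambda=\lambda_{\min}(M),\quad \xi_i=\epsilon_ix_i,\quad G=\sum_i\xi_i .
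\]
The $\xi_i$ have mean zero and $\E|\xi_i|^2=V$. The symbols $\theta',M',\lambda',G'$ denote the same quantities for the first $n$ examples. We write $M+K$ for $M+KI$, $\|W\|_2$ for $(\E W^2)^{1/2}$, and $\hat x$ for $x/|x|$ (a fixed unit vector if $x=0$).

The normal equations and Lemma~\ref{l:loo} give
\begin{equation}\label{e:basic}
M\theta=G,\qquad \sum_i(1-l_i)\Delta_i=0 .
\end{equation}
If $\lambda>0$, then \eqref{e:update} and the inequality $|M^{-1}\hat x|\ge\hat x^TM^{-1}\hat x\ge1/(\hat x^TM\hat x)$ give
\begin{equation}\label{e:delta}
\Delta_i=e_iM^{-1}x_i,\qquad e_i=\epsilon_i-x_i^T\theta_{-i},\qquad |M^{-1}x|\ge\frac{|x|}{\hat x^TM\hat x}.
\end{equation}
When bounding $\cE_{n+1}$ in terms of $\cE_n$, we may assume $\cE_n<\infty$. By Remark~\ref{r:growth}, $|\theta|^2$, $|\theta_{-i}|^2$, and $Q$ are then integrable.

\begin{lemma}\label{l:moment}
Let $V<\infty$ and let $W\ge0$ be a square-integrable symmetric function of $S_m$. Then
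\[
\E[W|G|^2]\le m\,\E[W|\xi_1|^2]+\sqrt2\,mV\|W\|_2 .
\]
If $W\le W'$ for a function $W'$ of $S_n$, then $\E[W|G|^2]\le3mV\|W'\|_2$.
\end{lemma}

\noindent\emph{Proof.} Write $|G|^2=\sum_i|\xi_i|^2+U$ with $U=\sum_{i\ne j}\xi_i^T\xi_j$. Terms of $U$ that belong to different unordered pairs are uncorrelated, so $\E U^2=2m(m-1)\E(\xi_1^T\xi_2)^2\le2m^2V^2$. Symmetry and Cauchy--Schwarz give the first claim. For the second, note that $\E[W|\xi_1|^2]=\E[W|\xi_m|^2]\le V\,\E W'$ by independence.\hfill$\square$

\begin{lemma}\label{l:good}
If all $|x_i|^2\le K$ and $\lambda>0$, then
\[
m|\theta|^2-\sum_i|\theta_{-i}|^2\le\frac{2K}{\lambda}|\theta|^2-\frac Q2 .
\]
\end{lemma}

\noindent\emph{Proof.} The left side equals $2\theta^T\sum_i\Delta_i-Q$. By \eqref{e:basic} and \eqref{e:delta},
\[
\sum_i\Delta_i=\sum_il_i\Delta_i=M^{-1}\sum_il_ie_ix_i .
\]
The linear map $a\mapsto M^{-1}\sum_ia_ix_i$ on $\R^m$ has operator norm $\lambda^{-1/2}$. Also, $|l_ie_i|=|x_i^T\Delta_i|\le\sqrt K|\Delta_i|$. Hence $|\sum_i\Delta_i|^2\le KQ/\lambda$. Finally, $2|\theta|\sqrt{KQ/\lambda}\le2K|\theta|^2/\lambda+Q/2$.\hfill$\square$

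\begin{lemma}\label{l:gain}
Let $|x|^2\le K$ almost surely, $\rho\ge1$, and $n\ge8\rho^2K$. Let $F$ be the event $\{\lambda'\ge n/\rho\}$ and suppose that $P(F)\ge3/4$. Then $\E[\one_F|\Delta_m|^2]\ge V/(200n^2)$.
\end{lemma}

\noindent\emph{Proof.} Note that $V\le K\,\E\epsilon^2<\infty$. Let $F_1=F\cap\{\hat x_m^TM'\hat x_m\le4n\}$. By Markov's inequality, $P(F_1\mid z_m)\ge1/2$. On $F_1$ we have $\hat x_m^TM\hat x_m\le4n+K\le5n$, so \eqref{e:delta} gives
\[
25n^2|\Delta_m|^2\ge e_m^2|x_m|^2\ge\tfrac12|\xi_m|^2-K(x_m^T\theta')^2 .
\]
Furthermore, $\E[\one_F(x_m^T\theta')^2]=\E[\one_F|\theta'|^2]\le\rho^2\E|G'|^2/n^2=\rho^2V/n$. Therefore
\[
25n^2\,\E[\one_F|\Delta_m|^2]\ge\frac V4-\frac{K\rho^2V}{n}\ge\frac V8 . \tag*{$\square$}
\]

\subsection*{Theorem \ref{t:single}}

\paragraph{Part (a).} The variance identity for the convex combination in Lemma~\ref{l:loo} reads
\[
(m-r)|\theta|^2=\sum_i(1-l_i)\big(|\theta_{-i}|^2-|\Delta_i|^2\big).
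\]
Put $\eta=\E[l_m\mid S_n]$ and $W_n=\max\{d-m\eta,0\}$. Using $r\le d$, taking expectations, and subtracting $(m-d)\cE_n$, we obtain
\begin{equation}\label{e:master}
(m-d)(\cE_{n+1}-\cE_n)\le\E[W_n|\theta'|^2]-m\,\E[(1-l_m)|\Delta_m|^2].
\end{equation}
To take limits, realize all $S_n$ as initial segments of one infinite sequence and let the extra example $z_m$ be one fixed independent example $z$. Almost surely, $M'/n\to I$ and $G'/n\to0$.

Given $\gamma\in(0,\frac12]$, choose $T>0$ with $\E[xx^T\one\{|x|^2<T\}]\succeq(1-\gamma)I$. If $|x|^2<T$, then, as $x$ lies in the range of $M$,
\[
l_m\ge x^T(M+T-|x|^2)^{-1}x\ge x^T(M'+T)^{-1}x .
\]
Hence $\eta\ge(1-\gamma)\tr(M'+T)^{-1}$. This has two consequences. First, as $\gamma$ is arbitrary, $W_n\to0$ almost surely. Second, taking $\gamma=\frac12$, we see that $W_n>0$ implies $\lambda'+T>m/(2d)$. For $n\ge4dT$ it thus implies $\lambda'\ge n/(4d)$. We now apply Lemma~\ref{l:moment} to $S_n$ and use dominated convergence with $0\le W_n\le d$:
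\begin{equation}\label{e:first}
\E[W_n|\theta'|^2]\le\frac{16d^2}{n^2}\,\E[W_n|G'|^2]=o(1/n).
\end{equation}

Next, almost surely $l_m\to0$, $\theta'\to0$, and $mM^{-1}\to I$. By \eqref{e:delta}, $m^2(1-l_m)|\Delta_m|^2\to\epsilon^2|x|^2$. Fatou's lemma gives $m\,\E[(1-l_m)|\Delta_m|^2]\ge(V-o(1))/m$. With \eqref{e:master} and \eqref{e:first}, this yields $\cE_{n+1}-\cE_n\le-(V-o(1))/n^2$, which settles the case $V>0$. If $V=0$, then $G'=0$ almost surely. The left side of \eqref{e:first} then vanishes for large $n$, and \eqref{e:master} again gives $\cE_{n+1}\le\cE_n$.

\paragraph{Part (b).} Suppose that $n\cE_n$ is bounded along a subsequence. Along it, $\sqrt n\,\theta'$ is tight, and hence so is $G'/\sqrt n=(M'/n)\sqrt n\,\theta'$. A standard symmetrization argument shows that this is impossible. As $V=\infty$, some coordinate of $\xi_i$ has infinite variance. Let $\zeta_i$ be the difference between this coordinate and an independent copy. Then $n^{-1/2}\sum_{i\le n}\zeta_i$ is tight along the subsequence. By symmetry, for all $a,T>0$,
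\[
P\Big(\sum_{i\le n}\zeta_i\ge a\sqrt n\Big)\ge\frac12\,P\Big(\sum_{i\le n}\zeta_i\one\{|\zeta_i|\le T\}\ge a\sqrt n\Big).
\]
Apply the central limit theorem on the right and let $T\to\infty$. The truncated variances diverge, so the left side has limit inferior at least $1/4$ for every $a$. This contradicts tightness.\hfill$\square$

\subsection*{Theorem \ref{t:upper}}

Let $n\ge CK\sqrt d$ and put $\tau=m/(96\sqrt d)$. We take $C\ge384$, so that $\tau\ge4K$. As $K\ge d$, we also have $m\ge2d$.

\paragraph{Step 1: reweighting.} Define
\[
a_i=\frac K2\,x_i^T(M_{-i}+K)^{-2}x_i,\qquad b_i=\frac K2\tr(M_{-i}+K)^{-2},
\]
which both lie in $[0,\frac12]$, and
\[
w_i=1+(b_i-a_i)\,\one\{\lambda_{\min}(M_{-i})\le\tau\}.
\]
Given all examples other than $z_i$, the mean of $a_i$ is $b_i$. Hence $\E[w_i|\theta_{-i}|^2]=\cE_n$ and
\begin{equation}\label{e:gamma}
m(\cE_{n+1}-\cE_n)=\E\Gamma,\qquad\text{where }\Gamma=m|\theta|^2-\sum_iw_i|\theta_{-i}|^2 .
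\end{equation}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M$, and put $s_j=K/(\lambda_j+K)$, $\sigma_1=\sum_js_j$, and $\sigma_2=\sum_js_j^2$. We claim that, for every sample,
\begin{equation}\label{e:sums}
\sum_ia_i\le2\sigma_1,\qquad\sum_il_i^2\le2\sigma_1 .
\end{equation}
By the Sherman--Morrison formula,
\[
(M_{-i}+K)^{-1}x_i=\big(1+x_i^T(M_{-i}+K)^{-1}x_i\big)(M+K)^{-1}x_i,
\]
and the scalar factor is at most $2$. So $\sum_ia_i\le2K\tr(M(M+K)^{-2})\le2\sigma_1$. For the second claim, Cauchy--Schwarz in an eigenbasis of $M$ gives
\[
l_i^2\le\big(x_i^TM^+(M+K)x_i\big)\big(x_i^TM^+(M+K)^{-1}x_i\big).
\]
The first factor equals $|x_i|^2+Kl_i\le2K$. The second factors sum to $\tr(MM^+(M+K)^{-1})\le\sigma_1/K$. This proves \eqref{e:sums}.

\paragraph{Step 2: if $\lambda\le\tau$, then $\Gamma\le0$.} Since $M_{-i}\preceq M$, the ordered eigenvalues of $M_{-i}$ are at most those of $M$. So all indicators in the $w_i$ equal one, and $b_i\ge b:=\sigma_2/(2K)$. Consequently,
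\[
w_i\ge1+b-a_i\ge(1+b)(1-a_i),\qquad\frac1{w_i}\le\frac{1+2a_i}{1+b}.
\]
Let $p_i=(1-l_i)/(m-r)$. We have
\[
\sum_i(1-l_i)^2=m-2r+\sum_il_i^2\le\frac{(m-r)^2}{m}+2\sigma_1 .
\]
Using \eqref{e:sums} again, and $m-r\ge m/2$,
\[
m\sum_i\frac{p_i^2}{w_i}\le\frac{m}{(m-r)^2}\cdot\frac{(m-r)^2/m+6\sigma_1}{1+b}\le\frac{1+24\sigma_1/m}{1+b}.
\]
Now $\sqrt{\sigma_2}\ge\max_js_j=K/(\lambda+K)\ge K/(2\tau)$, and therefore
\[
\sigma_1\le\sqrt{d\,\sigma_2}\le\sqrt d\,\sigma_2\,\frac{2\tau}{K}=4\sqrt d\,\tau b=\frac{mb}{24}.
\]
Thus $\sum_ip_i^2/w_i\le1/m$. By Lemma~\ref{l:loo} and Cauchy--Schwarz,
\[
|\theta|^2=\Big|\sum_ip_i\theta_{-i}\Big|^2\le\Big(\sum_i\frac{p_i^2}{w_i}\Big)\sum_iw_i|\theta_{-i}|^2\le\frac1m\sum_iw_i|\theta_{-i}|^2 .
\]

\paragraph{Step 3: the case $\lambda>\tau$.} We have $M_{-i}+K\succeq M$. So an indicator in the $w_i$ can equal one only if $\lambda\le\tau+K\le2\tau$. Moreover, $a_i\le K^2/(2\lambda^2)\le1/32$, and $\sum_ia_i\le2dK/\lambda$ by \eqref{e:sums}. With $|\theta_{-i}|^2\le2|\theta|^2+2|\Delta_i|^2$, we get
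\[
\sum_i(1-w_i)|\theta_{-i}|^2\le\one\{\lambda\le2\tau\}\,\frac{4dK}{\lambda}|\theta|^2+\frac Q{16}.
\]
If $\lambda\le2\tau$, then $4d\le(m/\lambda)^2$. We add the inequality of Lemma~\ref{l:good} and use $|\theta|\le|G|/\lambda$. Together with Step~2, this shows that every sample satisfies
\begin{equation}\label{e:pointwise}
\Gamma\le\frac{K}{m^3}(2\omega^3+\omega^5)|G|^2-\frac14\one\{\lambda>\tau\}\,Q,
\end{equation}
where $\omega=m/\lambda$ if $\lambda>\tau$ and $\omega=0$ otherwise.

\paragraph{Step 4: expectations.} The matrices $x_ix_i^T$ are independent and positive semidefinite, with mean $I$ and norm at most $K$. The matrix Chernoff bound \cite[Theorem~1.1]{tropp} therefore gives
\begin{equation}\label{e:chernoff}
P(\lambda'\le n/2)\le d\,e^{-n/(8K)}\le d\,e^{-C\sqrt d/8}.
\end{equation}
Let $\omega'=m/\lambda'$ if $\lambda'>\tau/2$ and $\omega'=0$ otherwise. As $\lambda-K\le\lambda'\le\lambda$, we have $\omega\le\omega'$. Also, $\omega'\le192\sqrt d$ always, and $\omega'\le4$ if $\lambda'>n/2$. For a sufficiently large absolute $C$, it follows that
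\[
\E\,\omega'^{10}\le4^{10}+192^{10}d^6e^{-C\sqrt d/8}\le4^{10}+1\qquad\text{for all }d\ge1 .
\]
By Lemma~\ref{l:moment}, the first term in \eqref{e:pointwise} has expectation at most $C_1KV/m^2$, where $C_1$ is an absolute constant that does not depend on $C$.

For large $C$, \eqref{e:chernoff} also shows that Lemma~\ref{l:gain} applies with $\rho=2$. Its event $F$ implies $\lambda>\tau$. By symmetry,
\[
\E[\one\{\lambda>\tau\}Q]=m\,\E[\one\{\lambda>\tau\}|\Delta_m|^2]\ge\frac{V}{200m}.
\]
Combining this with \eqref{e:gamma} and \eqref{e:pointwise}, and taking $C\ge1600C_1$, we conclude that
\[
m(\cE_{n+1}-\cE_n)\le\frac{C_1KV}{m^2}-\frac{V}{800m}\le-\frac{V}{1600m}. \tag*{$\square$}
\]

\subsection*{Theorem \ref{t:lower}}

This proof uses the original, unwhitened coordinates. If an input $x$ has probability at least $1/K$, then $\Sigma\succeq xx^T/K$. Evaluating both quadratic forms at $\Sigma^+x$ shows that $\kappa(x)\le K$. It therefore suffices to give every nonzero input a probability of at least $1/K$. Put $\beta=3\cdot192^3$.

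\paragraph{Step 1: small dimensions.} Let $x$ be the first basis vector with probability $1/K$, in which case $y$ is a uniform random sign. Otherwise, let $x=0$ and $y=0$. Then $\cE_n=K^{-1}\E\psi(J)$, where $J$ is binomial with parameters $n$ and $1/K$, $\psi(0)=0$, and $\psi(j)=1/j$ for $j\ge1$. If $n\le K/2$, then $P(J=0)\ge\frac12$, and so
\[
K^2(\cE_{n+1}-\cE_n)=\E[\psi(J+1)-\psi(J)]\ge P(J=0)-\tfrac12P(J\ge1)>0 .
\]
The onset thus exceeds $K/2$. This proves the theorem for $d<144\beta$.

\paragraph{Step 2: the distribution.} Let $d\ge144\beta$, and put
\[
t=\big\lfloor\sqrt{d/(144\beta)}\big\rfloor\ge1,\qquad k=48t,\qquad b=\beta t,
\]
so that $3kb\le d\le K$. Define $q(i,j)=ij/(i+j)$, with $q(0,0)=0$. Let $J$ and $J'$ be independent Poisson variables with mean $s$. Given $J+J'=i\ge1$, the mean of $q(J,J')$ is $(i-1)/4$. Hence
\[
\varphi(s):=\E\,q(J,J')=\frac{2s-1+e^{-2s}}4 .
\]
Put $g=b\varphi(t)/t$, which lies in $[b/4,b/2]$.

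We name $k(b+1)+1\le d$ of the coordinates of $h$ as $u_0,\dots,u_k$ and $v_{jl}$, for $1\le j\le k$ and $1\le l\le b$. The other coordinates are not used. We specify each example by its loss $(x^Th-y)^2$:
\begin{center}
\begin{tabular}{lll}
\toprule
type & loss & probability\\
\midrule
source & $(u_0-y)^2$, with $y$ a uniform random sign & $1/K$\\
first half of path $(j,l)$ & $(u_{j-1}-v_{jl})^2$ & $1/K$ each\\
second half of path $(j,l)$ & $(v_{jl}-u_j)^2$ & $1/K$ each\\
opposing edge $j$ & $(u_{j-1}+u_j)^2$ & $g/K$ each\\
anchor & $(Lu_k)^2$ & $1/K$\\
\bottomrule
\end{tabular}
\end{center}
Here $L\ge1$ will be chosen at the end. The probabilities sum to $(2+2kb+kg)/K\le3kb/K\le1$, and the remaining mass is put on $(x,y)=(0,0)$. As $g\ge1$, the distribution belongs to $\cD(d,K)$. It has $|y|\le1$, $\E[y\mid x]=0$, and $h^*=0$.

From here on, $u_j$ denotes the corresponding coordinate of the learned hypothesis. Put
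\[
\alpha_n=\E\big[u_k^2\,\one\{S_n\text{ contains no anchor}\}\big],
\]
which does not depend on $L$. We claim that, for every fixed $n$,
\begin{equation}\label{e:limit}
K\cE_n/L^2\to\alpha_n\qquad(L\to\infty).
\end{equation}
There are finitely many sequences of types and labels, so we consider them one at a time. The excess risk of $h$ is $L^2u_k^2/K$ plus a quadratic form that does not depend on $L$. Without an anchor, $h$ does not depend on $L$ either. With an anchor, let $\mathbf X_L$ be the data matrix. The vector $\mathbf X_Lh$ is a projection of the label vector, so $L^2u_k^2\le n$ and $|\mathbf X_1h|^2\le|\mathbf X_Lh|^2\le n$. As $h$ lies in the row space of $\mathbf X_L$, which equals that of $\mathbf X_1$, it is bounded uniformly in $L$. Such samples contribute $O(1)$ to $\cE_n$, and \eqref{e:limit} follows.

\paragraph{Step 3: solving the network.} Consider a sample without an anchor. Let $J_{jl}$ and $J'_{jl}$ count the two halves of path $(j,l)$, and let $Y_j$ count opposing edge $j$. Put
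\[
X_j=\sum_{l=1}^bq(J_{jl},J'_{jl}),\qquad Z_j=X_j+Y_j .
\]
After minimizing over the $v_{jl}$, stage $j$ contributes
\[
X_j(u_{j-1}-u_j)^2+Y_j(u_{j-1}+u_j)^2
\]
to the total training loss. If there is no source example, all labels are zero and $h=0$. If some $Z_j=0$, the loss splits into two parts that involve disjoint sets of coordinates, and the part containing $u_k$ has only zero labels. In both cases, the minimum-norm solution has $u_k=0$.

Now suppose that there are $J_0\ge1$ source examples and that all $Z_j>0$. Given $u_j$, the minimal total loss of the stages after $j$ has the form $c_ju_j^2$. Here $c_k=0$, and $0\le c_j\le Z_{j+1}$ for $j<k$, as one sees by setting $u_{j+1},\dots,u_k$ to zero. It follows that
\begin{equation}\label{e:chain}
u_0=\frac{\sum_iy_i}{J_0+c_0},\qquad u_j=\frac{X_j-Y_j}{Z_j+c_j}\,u_{j-1}.
\end{equation}
Put $T_j=(X_j-Y_j)/Z_j\in[-1,1]$, with $T_j=0$ if $Z_j=0$. In all cases, $u_k^2\le\prod_jT_j^2\le1$.

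\paragraph{Step 4: balanced and unbalanced bridges.} Let $\nu_s$ be Poisson with mean $sK$ and put $\Pi(s)=\E\,\alpha_{\nu_s}$. In a sample of size $\nu_s$, the counts of the different types are independent Poisson variables. Their mean is $gs$ for an opposing edge and $s$ for the other types in the table. In particular, the stages are i.i.d., and we drop the index $j$. The function $q$ is $1$-Lipschitz in each argument, so $\operatorname{Var}q(J,J')\le2s$ by the Efron--Stein inequality. Using also $\varphi(s)\le s/2$, we get
\[
\operatorname{Var}(X-Y)=\operatorname{Var}Z\le2bs+gs\le3bs,\qquad\E Z\le bs .
\]

At $s=t$, the choice of $g$ gives $\E(X-Y)=0$ and $\E Z=2gt\ge bt/2$. By Chebyshev's inequality,
\[
\E T^2\le\frac{\E(X-Y)^2}{(bt/4)^2}+P\Big(Z<\frac{bt}4\Big)\le\frac{96}{bt}.
\]
Therefore
\begin{equation}\label{e:balanced}
\Pi(t)\le\Big(\frac{96}{bt}\Big)^k .
\end{equation}

At $s=2t$, on the other hand,
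\[
\E(X-Y)=b\big(\varphi(2t)-2\varphi(t)\big)=\frac b4(1-e^{-2t})^2\ge\frac b6 .
\]
Chebyshev's inequality gives $P(X-Y<b/12)\le864t/b\le\frac14$, and Markov's inequality gives $P(Z>8bt)\le\frac14$. With probability at least $2^{-k}$, all stages therefore satisfy $X-Y\ge b/12$ and $Z\le8bt$. Each of the $k$ factors $(X_j-Y_j)/(Z_j+c_j)$ in \eqref{e:chain} is then at least $1/(192t)$. Independently of the stages, there is exactly one source example and no anchor with probability $2te^{-4t}$. If all these events occur, $|u_0|\ge1/(9bt)$. Hence
\[
\Pi(2t)\ge\frac{2e^{-4t}}{(9bt)^2}\Big(\frac1{2\cdot192^2\,t^2}\Big)^k=\frac{2e^{-4t}\,3^k}{(9\beta t^2)^2}\Big(\frac{96}{bt}\Big)^k .
\]
We have $(9\beta)^2<e^{39}$, $t^4\le e^{4t}$, and $3^k>e^{48t}$. With \eqref{e:balanced}, this shows that
\begin{equation}\label{e:double}
\Pi(2t)>2\,\Pi(t).
\end{equation}

\paragraph{Step 5: back to a fixed sample size.} Put $n_1=tK/2$ and suppose that $\alpha_{n+1}\le\alpha_n$ for all $n\ge n_1$. The ratio $P(\nu_{2t}=n)/P(\nu_t=n)=2^ne^{-tK}$ is at most one for $n<n_1$, so
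\[
\E[\alpha_{\nu_{2t}}\one\{\nu_{2t}<n_1\}]\le\E[\alpha_{\nu_t}\one\{\nu_t<n_1\}].
\]
This ratio is also increasing in $n$. Hence, when both are conditioned on being at least $n_1$, $\nu_{2t}$ is stochastically larger than $\nu_t$. As $P(\nu_t\ge n_1)\ge1-4/(tK)\ge\frac12$, we obtain
\[
\E[\alpha_{\nu_{2t}}\one\{\nu_{2t}\ge n_1\}]\le\E[\alpha_{\nu_t}\mid\nu_t\ge n_1]\le2\,\E[\alpha_{\nu_t}\one\{\nu_t\ge n_1\}].
\]
Adding the last two displays contradicts \eqref{e:double}. So $\alpha_{n+1}>\alpha_n$ for some $n\ge tK/2$. By \eqref{e:limit}, $\cE_{n+1}>\cE_n$ for this $n$ once $L$ is large enough. Since $t\ge\sqrt d/(24\sqrt\beta)$, the theorem holds with $c=1/(48\sqrt\beta)$.\hfill$\square$

\subsection*{Theorem \ref{t:regular}}

We return to whitened coordinates. Regularity implies that the Gram matrix of $n\ge n_0$ inputs is almost surely invertible. In particular, $n_0\ge d$.

\paragraph{The upper bound in (a).} Let $n\ge\max\{n_0,2400B^3K\}$. Lemma~\ref{l:moment}, with $W=\lambda^{-3}$ and $W'=\lambda'^{-3}$, gives
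\[
\E[|\theta|^2/\lambda]\le\E[|G|^2/\lambda^3]\le3mVB^3/n^3 .
\]
By Markov's inequality, $P(\lambda'<n/(2B))\le2^{-6}$. So Lemma~\ref{l:gain} applies with $\rho=2B$ and gives $\E Q\ge mV/(200n^2)$. Taking expectations in Lemma~\ref{l:good},
\[
m(\cE_{n+1}-\cE_n)\le\frac{mV}{n^2}\Big(\frac{6B^3K}{n}-\frac1{400}\Big)\le0 .
\]

\paragraph{Noise on one shell.} Let $a\ge n_0+2$ be such that $I_a=\{x:a\le|x|^2\le2a\}$ has positive probability. Let $y$ be an independent uniform sign times $\mu(I_a)^{-1/2}\one\{x\in I_a\}$, and call the resulting curve $\Phi_a(n)$. We have $h^*=0$, and the signs remove all cross terms. For $n\ge n_0+2$, therefore,
\[
\Phi_a(n)=n\,\E\big[|(M_\circ+xx^T)^{-1}x|^2\bigm|x\in I_a\big],
\]
where $M_\circ$ is the Gram matrix of $n-1$ inputs that are independent of $x$. We claim that
\begin{equation}\label{e:shell}
\Phi_a(n)\le\min\Big\{\frac{2Bn}a,\frac{8B^2a}n\Big\},\qquad\Phi_a(\lceil a\rceil)\ge\frac19 .
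\end{equation}

Fix $x\in I_a$, and put $\lambda_\circ=\lambda_{\min}(M_\circ)$ and $p=x^TM_\circ^{-1}x$. Then $|x|^2/(\hat x^TM_\circ\hat x)\le p\le|x|^2/\lambda_\circ$. By the Sherman--Morrison formula,
\[
|(M_\circ+xx^T)^{-1}x|^2=\frac{|M_\circ^{-1}x|^2}{(1+p)^2}\le\frac{\min\{1/p,\,p\}}{\lambda_\circ}\le\min\Big\{\frac{\hat x^TM_\circ\hat x}{a\lambda_\circ},\frac{2a}{\lambda_\circ^2}\Big\}.
\]
Write $\hat x^TM_\circ\hat x/\lambda_\circ=\sum_i(\hat x^Tx_i)^2/\lambda_\circ$. In the $i$th term, bound $\lambda_\circ$ from below by $\lambda_{\min}(M_\circ-x_ix_i^T)$, which is independent of $x_i$. This gives
\[
\E[\hat x^TM_\circ\hat x/\lambda_\circ]\le\frac{(n-1)B}{n-2}\le2B .
\]
Also, $\E\lambda_\circ^{-2}\le B^2/(n-1)^2\le4B^2/n^2$. This proves the first part of \eqref{e:shell}. For the second, take $n=\lceil a\rceil$. By \eqref{e:delta} and Jensen's inequality,
\[
\E|(M_\circ+xx^T)^{-1}x|^2\ge\frac{|x|^2}{(n-1+|x|^2)^2}\ge\frac1{9a}.
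\]

\paragraph{The lower bound in (a).} Take $a=K/2$ and $n_1=\lfloor K/(40B)\rfloor\ge n_0+2$. By \eqref{e:shell}, $\Phi_a(n_1)\le\frac1{10}<\Phi_a(\lceil a\rceil)$. As $n_1<\lceil a\rceil$, the curve goes up at some $n\ge n_1$. Hence $N(\cD_\mu)\ge n_1+1>K/(40B)$.

\paragraph{Part (b).} Since $K=\infty$, we can choose $a_1\ge n_0+2$ and $a_j\ge16^ja_{j-1}$ for $j\ge2$ such that all shells $I_{a_j}$ have positive probability. These shells are disjoint. Let $y$ be an independent uniform sign times $(2^j\mu(I_{a_j}))^{-1/2}$ on $I_{a_j}$, and zero outside the shells. Then $\E y^2=1$ and, for $n\ge n_0+2$,
\[
\cE_n=\sum_{j\ge1}2^{-j}\Phi_{a_j}(n),
\]
which is finite by \eqref{e:shell}. For $j\ge2$, put $n_j=\lceil4^{-j}a_j\rceil$, so that $4^ja_{j-1}\le n_j\le2\cdot4^{-j}a_j$. We apply \eqref{e:shell} at $n_j$, using the second term of the minimum for the shells below $j$ and the first term for the others. This gives $\cE_{n_j}\le8B^24^{-j}$. On the other hand, $\cE_{\lceil a_j\rceil}\ge2^{-j}/9$. For all large $j$, the curve therefore goes up somewhere between $n_j$ and $\lceil a_j\rceil$, and $n_j\to\infty$.\hfill$\square$

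\end{document}
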